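\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\mathop{\rm vol}}

\begin{document}

\title{Sharp convergence thresholds and numbers of trials\\ for diagonal GO methods with local tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diagonal global optimization (GO) algorithm with local tuning of Kvasov, Pizzuti, and Sergeyev is studied. Its global convergence condition is weakened, and an explicit threshold for the reliability parameter is derived. The threshold is sharp, including its constant factor. For smooth functions it does not depend on the small safeguard parameter, whereas the threshold known before is inversely proportional to it. The number of trials is then estimated from above and from below. For nondegenerate interior minima and a small safeguard it has order $\log(1/\varepsilon)$, against $\varepsilon^{-n/2}$ for the method with a global estimate of the Lipschitz constant. On a class of smooth functions local tuning is shown to be optimal in order, function by function.
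\end{abstract}

\section{Introduction}

In \cite{KPS} Kvasov, Pizzuti, and Sergeyev combined the diagonal approach of Pint\'er \cite{Pinter} with the local tuning technique of \cite{S95}. Their algorithm, called NDAL, looks for
\[
 f^*=\min_{x\in D}f(x),\qquad D=[a,b]\subset\mathbb R^n,\quad a<b,
\]
where $f$ is a nonconstant function whose least Lipschitz constant $L<\infty$ in the Euclidean norm is unknown. We write $X^*$ for the set of global minimizers and put
\[
 \Delta(x)=f(x)-f^*,\qquad \Omega=\max_{x\in D}\Delta(x).
\]

The NDAL splits $D$ into cells $D_i=[a_i,b_i]$ and keeps an estimate $K_i$ of the local Lipschitz constant on each of them. The estimates involve a reliability parameter $r>1$ and a small safeguard $\xi>0$. By the main theorem of \cite{KPS}, a point $x^*\in X^*$ is a limit point of the trials (evaluations of $f$) if, from some iteration on, a cell $D_j$ containing $x^*$ satisfies
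\begin{equation}\label{old}
 K_j\ge 2H_j,\qquad H_j=\max\Big\{\frac{\Delta(a_j)}{\|a_j-x^*\|},\frac{\Delta(b_j)}{\|b_j-x^*\|}\Big\}.
\end{equation}
In diagonal lower bounds the factor $2$ is known to be reducible to $\sqrt2$ (see \cite[Lemma 2]{MPS} and \cite[Theorem 2.1]{SK06}). Conditions of this kind refer to the whole infinite run. The usual way to guarantee them in advance (see \cite[Theorem 2.3]{LS} for the univariate case) is the bound $K_j\ge r\xi$. It requires $r$ of order $L/\xi$, and then every local estimate exceeds the global constant $L$, so the purpose of local tuning is lost. The acceleration reported in \cite{KPS} is experimental, and we are not aware of a proof of it.

Numbers of trials have been estimated for other methods. If a bound on $L$ is given, the cost of guaranteeing accuracy $\delta$ is governed by $\int_D(\Delta+\delta)^{-n}dx$ (see \cite{HJL,BCG} and the recent lower bound of Zhao \cite{Zhao}). This integral is large because trials cluster around smooth minima \cite{DK}. Munos \cite{Munos}, Dym and Kovalsky \cite{DyK}, and Dym \cite{Dym} avoid the clusters by quadratic bounds that need only be valid on a cell containing a minimizer. These bounds are built from a given estimate of the curvature.

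In this paper it is shown that the selection rule of the NDAL produces such a quadratic bound by itself. This gives a weaker condition than (\ref{old}) and an error certificate at each iteration where it holds. If $\Delta(x)\le A\|x-x^*\|^\alpha$ with $1\le\alpha\le2$, the new condition holds from the first iteration whenever $r$ exceeds
\begin{equation}\label{rstar}
 r^*=\sqrt2\,A^{1/\alpha}\,\xi^{1-2/\alpha}\,(\Omega/\mu_0^2)^{1-1/\alpha}.
\end{equation}
Here $\mu_0$ is a lower bound for the global slope estimate used by the method. For $\alpha=2$ the safeguard disappears from (\ref{rstar}). Neither the exponent of $\xi$ nor the factor $\sqrt2$ can be improved. These results are proved in Section~\ref{s2}. In Section~\ref{s3} we find the order of the number of trials and compare it with that of the traditional method and with the best possible one.

\section{The algorithm with local tuning and its convergence}\label{s2}

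Let us recall the method from \cite{KPS}. For a cell $D_i$ put
\[
 d_i=\|a_i-b_i\|,\qquad s_i=|f(a_i)-f(b_i)|/d_i .
\]
For $l=1$ the only cell is $D_1=D$, trials are made at $a$ and $b$, and $\lambda_1=s_1$. Given a parameter $C\ge0$, the following steps are repeated for $l=1,2,\dots$

\begin{description}
\item[Step 1.] Compute $\mu=\mu(l)=\max_i\lambda_i$, $d^{\max}=\max_i d_i$, and, for every cell,
\[
 K_i=\Big(r+\frac Cl\Big)\max\Big\{\lambda_i,\ \frac{\mu d_i}{d^{\max}},\ \xi\Big\},\qquad
 R_i=\frac{K_id_i-f(a_i)-f(b_i)}2 .
\]
\item[Step 2.] Select a cell $D_t$ with the largest characteristic $R_t$.
\item[Step 3.] If $d_t\le\varepsilon\|a-b\|$, stop and return the least value $z_l^*$ found.
\item[Step 4.] Put $x^{l+1}=a_t+\tau(b_t-a_t)$, where
\[
 \tau=\frac12-\frac{f(b_t)-f(a_t)}{2(4+C/l)\max\{\mu,\xi\}\,d_t}.
\]
\item[Step 5.] Cut $D_t$ through $x^{l+1}$, either orthogonally to a longest edge (Bisection) or orthogonally to all $n$ axes (Partition $2^n$). Make trials at the new ends of main diagonals. There are $2$ and $2^{n+1}-3$ such trials, respectively.
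\item[Step 6.] For each new cell let $\lambda_i$ be the largest of the slopes $s_j$ of $D_t$ and of all the new cells.
\end{description}

Some comments are needed. We put $\bar r=r+C$ and denote by $\mu_0\ge0$ a number such that $\mu(l)\ge\mu_0$ for all $l$. Under Partition $2^n$ the segment from $a$ to $b$ is always a union of main diagonals of cells, so one can take
\begin{equation}\label{mu0}
 \mu_0=|f(a)-f(b)|/\|a-b\|,
\end{equation}
a value known after two trials. Under Bisection this argument fails, and $\mu_0$ has to be read from the run. However, (\ref{mu0}) is valid again if $\mu(l)$ is stored as the largest slope seen so far. All results below hold both for the original method and for this variant. When $\mu_0>0$ we also allow $\xi=0$.

Since $s_i\le\lambda_i\le\mu\le L$, we have $3/8\le\tau\le5/8$. Hence a new cell has at least $3/8$ of the diagonal and at most $5/8$ of the volume of its parent. In $n$ generations the longest edge shrinks to at most $5/8$ of its length. Each generation is finite, so $d_t\to0$ in an infinite run. Call the ratio of the longest edge of a cell to the shortest one its {\it shape}. Bisection cuts a longest edge, so by induction its shapes never exceed the larger of $8/3$ and the shape of $D$. Finally, a coordinatewise comparison gives
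\begin{equation}\label{geom}
 \|x-a_i\|^2+\|x-b_i\|^2\le d_i^2,\qquad x\in D_i .
\end{equation}

Let $\{y^k\}$ be the trial sequence for $\varepsilon=0$, let $Y'$ be the set of its limit points, and let $z^*_\infty=\lim z_l^*$. Put
\[
 E=E(l)=f^*+R_t(l).
\]
Thus $E\ge0$ means that $-R_t$ is a lower bound for $f^*$. The last assertion of the next lemma is essentially Theorem 1 of \cite{KPS}. The quadratic estimate in (\ref{key}) is the basis of our analysis.

\begin{lemma}\label{l1}
At every iteration $\Omega+E>0$, and every cell satisfies
\begin{equation}\label{key}
 \max\Big\{r\xi d_i,\ \frac{(r\mu d_i)^2}{2(\Omega+E)}\Big\}\le K_id_i\le\Delta(a_i)+\Delta(b_i)+2E,
\end{equation}
with equality on the right for $i=t$. Moreover,
\begin{equation}\label{gap}
 0\le z_l^*+R_t\le K_td_t/2 .
\end{equation}
If $\varepsilon=0$, then $E(l)\to f^*-z_\infty^*$ and $f=z^*_\infty$ on $Y'$.
\end{lemma}
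{\bf Proof.} The right inequality in (\ref{key}) is $R_i\le R_t$. Since $K_i>0$, it gives $\Omega+E>0$. Applied to a cell with $d_i=d^{\max}$, it gives $r\mu d^{\max}\le2(\Omega+E)$. The left inequality now follows from $K_i\ge r\mu d_i/d^{\max}$ and $K_i\ge r\xi$.

Every trial point is an end of the main diagonal of a current cell, and $K_i\ge s_i$ implies $-R_i\le\min\{f(a_i),f(b_i)\}$. Hence $-R_t\le z_l^*$. The other half of (\ref{gap}) says that $z_l^*\le(f(a_t)+f(b_t))/2$. As $K_t$ is bounded and $d_t\to0$, we get $-R_t\to z^*_\infty$. On $D_t$ the function $f$ differs from $-R_t$ by at most $(K_t/2+L)d_t$, so $f(y^k)\to z_\infty^*$. $\Box$

\medskip
The next theorem gives the new convergence condition.

\begin{theorem}\label{t1}
Let $x^*\in X^*$ and $0<\theta<1$. At every iteration at which a cell $D_j$ containing $x^*$ satisfies
\begin{equation}\label{new}
 \Delta(a_j)+\Delta(b_j)\le\theta W_j,\qquad W_j=\max\Big\{K_jd_j,\ \frac{(r\mu d_j)^2}{2\Omega}\Big\},
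\end{equation}
we have $E\ge0$ and
\begin{equation}\label{cert}
 -R_t\le f^*\le z_l^*\le-R_t+K_td_t/2 .
\end{equation}
If there are infinitely many such iterations, then $x^*\in Y'\subseteq X^*$.
\end{theorem}
{\bf Proof.} Suppose that (\ref{new}) holds and $E<0$. Then (\ref{key}) gives $W_j=K_jd_j$ and $W_j<\Delta(a_j)+\Delta(b_j)$, a contradiction. So $E\ge0$, and (\ref{cert}) follows from (\ref{gap}).

If this happens infinitely often, Lemma~\ref{l1} yields $z_\infty^*=f^*$, $E(l)\to0$, and $Y'\subseteq X^*$. Assume that $x^*\notin Y'$. Since $d_t\to0$, cells containing $x^*$ are selected only finitely often. Therefore one fixed cell $D_j$ satisfies (\ref{new}) infinitely often. At those iterations (\ref{key}) gives $K_jd_j\ge W_j\Omega/(\Omega+E)$, whence
\[
 \Big(\frac{\Omega}{\Omega+E}-\theta\Big)W_j\le2E .
\]
This is impossible, because $E\to0$ while $W_j\ge\max\{r\xi d_j,(r\mu_0d_j)^2/(2\Omega)\}>0$. $\Box$

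\medskip
By (\ref{geom}), $\Delta(a_j)+\Delta(b_j)\le\sqrt2H_jd_j$. So (\ref{old}) implies (\ref{new}) with $\theta=1/\sqrt2$, and Theorem~\ref{t1} contains the main theorem of \cite{KPS} and its corollaries. The second term of $W_j$ leads to an explicit choice of $r$.

\begin{theorem}\label{t2}
Let $\Delta(x)\le A\|x-x^*\|^\alpha$ on $D$, where $x^*\in X^*$ and $1\le\alpha\le2$. Let $r>r^*$, with $r^*$ from (\ref{rstar}) (factors with exponent zero are omitted). Then (\ref{new}) holds at every iteration with $\theta=(r^*/r)^\alpha$. Hence (\ref{cert}) always holds, and $x^*\in Y'\subseteq X^*$.
\end{theorem}
{\bf Proof.} By (\ref{geom}) and the concavity of $u\mapsto u^{\alpha/2}$,
\[
 \Delta(a_j)+\Delta(b_j)\le2^{1-\alpha/2}Ad_j^\alpha .
\]
A maximum is not less than a weighted geometric mean, so
\[
 W_j\ge(r\xi d_j)^{2-\alpha}\Big(\frac{(r\mu_0d_j)^2}{2\Omega}\Big)^{\alpha-1}
 =2^{1-\alpha}r^\alpha\xi^{2-\alpha}(\mu_0^2/\Omega)^{\alpha-1}d_j^\alpha .
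\]
The ratio of the two right-hand sides is $(r^*/r)^\alpha$. $\Box$

\begin{corollary}\label{c1}
Let $\nabla f$ be $M$-Lipschitz and $\mu_0>0$. For every $\xi\ge0$, (\ref{cert}) always holds and $x^*\in Y'\subseteq X^*$ in each of the following cases:

-- $x^*\in X^*$ is interior to $D$ and $r>\sqrt{M\Omega}/\mu_0$;

-- $x^*\in X^*$ is relatively interior to a facet of $D$ and $r(r-1)>2M\Omega/\mu_0^2$.
\end{corollary}
{\bf Proof.} In the first case use Theorem~\ref{t2} with $\alpha=2$ and $A=M/2$. In the second case one of $a_j,b_j$ lies in the facet, and there $\Delta\le Md_j^2/2$. Thus
\[
 \Delta(a_j)+\Delta(b_j)\le Md_j^2+s_jd_j\le\Big(\frac{2M\Omega}{r^2\mu_0^2}+\frac1r\Big)W_j ,
\]
and Theorem~\ref{t1} applies. $\Box$

\medskip
Without any smoothness, and for any $r$, the error can still be bounded.

\begin{corollary}\label{c2}
For every Lipschitz function with $\mu_0>0$ and all $r>1$, $\xi\ge0$,
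\[
 z_l^*-f^*\le\frac{L^2\Omega}{2r^2\mu_0^2}+\frac{K_td_t}2,\qquad
 z_\infty^*-f^*\le\frac{L^2\Omega}{2r^2\mu_0^2}.
\]
\end{corollary}
{\bf Proof.} If $E<0$, apply (\ref{key}) and (\ref{geom}) to a cell $D_j$ meeting $X^*$:
\[
 -2E\le\sqrt2Ld_j-\frac{(r\mu_0d_j)^2}{2\Omega}\le\frac{L^2\Omega}{r^2\mu_0^2}.
\]
The resulting bound on $-E$ is trivial if $E\ge0$. It remains to use $z_l^*-f^*=(z_l^*+R_t)-E$ and (\ref{gap}). $\Box$

\medskip
To prove sharpness, and later to count trials, we must know which cells can be selected. Let $L(x,h)$ be the least Lipschitz constant of $f$ on $\{y\in D:\|y-x\|<h\}$, and put
\[
 \Phi(x,h)=2\bar rh\big(L(x,3h)+\xi\big)+2(\bar rLh)^2/\Omega .
\]
We shall often use the assumption
\begin{equation}\label{G}
 \big|\sqrt{\Delta(x')}-\sqrt{\Delta(x'')}\big|\le G\|x'-x''\|,\qquad x',x''\in D .
\end{equation}
It holds for some $G$ if $\nabla f$ is $M$-Lipschitz and $X^*$ is interior to $D$. Indeed, near $X^*$ the point $x-\nabla f(x)/M$ lies in $D$, and comparing its value with $f^*$ gives the classical inequality
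\begin{equation}\label{gl}
 \|\nabla f(x)\|^2\le2M\Delta(x).
\end{equation}
Away from $X^*$ the function $\Delta$ has a positive lower bound. So $\|\nabla f\|\le2G\sqrt\Delta$ on $D$ for some $G$. Then $\sqrt{\Delta+\eta}$ is $G$-Lipschitz for all $\eta>0$, and (\ref{G}) follows.

\begin{lemma}\label{l2}
Let $\xi\le L$, and let $E\ge0$ at all iterations. Then
\begin{equation}\label{sel}
 \Delta(x)+E\le\Phi(x,d_t),\qquad x\in D_t .
\end{equation}
Under (\ref{G}) we also have
\begin{equation}\label{phi}
 \Phi(x,h)\le\Delta(x)/2+28(\bar rGh)^2+2\bar r\xi h,\qquad h>0 .
\end{equation}
\end{lemma}
{\bf Proof.} The equality in (\ref{key}) and (\ref{geom}) give
\begin{equation}\label{aux}
 \Delta(x)+E\le K_td_t/2+L(x,3d_t)d_t/\sqrt2,\qquad x\in D_t .
\end{equation}
Since $K_t\le\bar rL$, a selected cell containing a maximizer of $f$ has $\Omega\le\frac32\bar rLd_t$. Its children have diagonals at least $\Omega/(4\bar rL)$, and so has $D$. Hence $d^{\max}\ge\Omega/(4\bar rL)$ at all iterations, and $\mu d_t/d^{\max}\le4\bar rL^2d_t/\Omega$. The slopes defining $\lambda_t$ are measured inside the parent of $D_t$ (inside $D_t$ if $l=1$), whose diagonal is less than $3d_t$. So $\lambda_t\le L(x,3d_t)$. Substituting both estimates into (\ref{aux}) proves (\ref{sel}).

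From (\ref{G}) we get $L(x,3h)\le2G(\sqrt{\Delta(x)}+3Gh)$ and $L^2\le4G^2\Omega$. Together with $4\bar rGh\sqrt\Delta\le\Delta/2+8(\bar rGh)^2$ this proves (\ref{phi}). $\Box$

\medskip
The following examples hide a minimum where no trial is made, a standard device (see, e.g., \cite{SB}).

\begin{theorem}\label{t3}
Let $1\le\alpha\le2$ and $C\ge0$.

(i) Let $D=[0,1]^n$, $r>1$, $0<\sigma\le1$, and $0\le\xi\le\sigma$. For either strategy there is a function with $\Delta(x)\le A\|x-x^*\|^\alpha$ such that
\[
 \mu_0=1,\qquad \Omega\le n+1,\qquad A,L\le c\,(1+r^\alpha\sigma^{2-\alpha}),\qquad z_\infty^*-f^*=\sigma^2,
\]
where $c$ depends only on $n$ and $C$.

(ii) Let $n=2$, $r\ge4$, and $\xi=1$ (or any $\xi\in[0,1]$ if $\alpha=2$). There are a rectangle and a Lipschitz function with $\Delta(x)\le A\|x-x^*\|^\alpha$ and $r^*=r+C+2\sqrt2$ for which the NDAL with Partition $2^n$ has $z_\infty^*>f^*$.
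\end{theorem}
{\bf Proof.} (i) Run the method on $f_0(x)=\|x\|^2$. Its minimum is found at the first trial, so $E\ge0$ by (\ref{gap}). The cell containing $b$ has slope $\langle b+a_i,b-a_i\rangle/d_i\ge1$, so we can take $\mu_0=1$. Let $y$ be the point of the main diagonal of $D$ with $\|y\|=\sigma$. By Lemma~\ref{l2} with $G=1$, a selected cell containing $y$ satisfies
\[
 \sigma^2\le56(\bar rd_t)^2+4\sigma\bar rd_t,
\]
whence $d_t>\sigma/(12\bar r)$. Follow nested cells containing $y$; for Partition $2^n$ choose the cubes lying along the main diagonal. We reach a cell $Q$ that is never subdivided, has diagonal at least $\sigma/(32\bar r)$, and has shape at most $8/3$. Put $h=\sigma/(200\bar r\sqrt n)$. Then $Q$ contains a cube of edge $2h$ which contains $y$. Its center $x^*$ satisfies $\|x^*\|\le2\sigma$ and is at distance at least $h$ from all trial points. Define
\[
 f(x)=\min\{f_0(x),\ A\|x-x^*\|^\alpha-\sigma^2\},\qquad A=9\sigma^2h^{-\alpha}+2\sqrt n .
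\]
If $u=\|x-x^*\|\in[h,\sqrt n]$, then $Au^\alpha-\sigma^2\ge8\sigma^2+2u^2\ge f_0(x)$. Therefore the runs on $f$ and $f_0$ coincide. Thus $z_\infty^*=0$, while $f^*=-\sigma^2$, $\Omega\le n+1$, and $L\le2\sqrt nA$.

(ii) Put $\tau_1=\frac12-\frac1{2(4+C)}$, $a=0$, $b=(1/\tau_1,\,1/(1-\tau_1))$, and $f_0(x)=\langle x,b\rangle/\|b\|$. For $f_0$ the first cut passes through $\tau_1b$, and the upper left cell $Q=[a_Q,b_Q]$ is a unit square. Let $T=1+\bar r/\sqrt2$. Then $T>10/3\ge\|b\|=\max f_0$. Run the method on the function $F$ that equals $T$ at $a_Q$ and $b_Q$ and equals $f_0$ elsewhere.

Each of $a_Q,b_Q$ belongs to just one of the other three cells and is its upper left corner. So it is never an end of the main diagonal of a subcell of these three. Hence, as long as $Q$ is not subdivided, all slopes are at most $1$, and $\mu=1$. The characteristic of $Q$ is then at most $\bar r/\sqrt2-T=-1$, while that of the cell at the origin is nonnegative. By induction $Q$ is never selected. Also, $R_t\ge0$ gives $f_0(a_t)+f_0(b_t)\le\bar rd_t\to0$, so the trial points converge to the origin.

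Consequently, for large $\Lambda$ the function
\[
 f_1(x)=\max\{f_0(x),\ T-\Lambda\|x-a_Q\|,\ T-\Lambda\|x-b_Q\|\}
\]
agrees with $F$ at all trial points, and $0\le f_1\le T$. Let $x^*$ be the upper left corner of $Q$. Its distance from every trial point is at least $1$. So
\[
 f(x)=\min\{f_1(x),\ (T+1)\|x-x^*\|^\alpha-1\}
\]
produces the same run. Here $z_\infty^*=0$, $f^*=-1$, $A=\Omega=T+1$, and $\mu_0=1$. Formula (\ref{rstar}) gives $r^*=\sqrt2(T+1)=r+C+2\sqrt2$. $\Box$

\medskip
Take $\sigma=\xi>0$ in (i). Then every $r\le\xi^{1-2/\alpha}$ fails on a function whose constants are bounded independently of $r$ and $\xi$, so the exponent of $\xi$ in (\ref{rstar}) is exact. The choice $\alpha=1$, $\sigma=1/r$ shows that the order $r^{-2}$ in Corollary~\ref{c2} is exact. Letting $r\to\infty$ in (ii) shows that the factor $\sqrt2$ in (\ref{rstar}) cannot be decreased for any $\alpha$.

\section{Theoretical comparison}\label{s3}

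This section compares local tuning first with the traditional method, in which $K_i=(r+C/l)\max\{\mu,\xi\}$, and then with arbitrary deterministic methods. We begin with a bound in terms of local Lipschitz constants that needs no smoothness. Its hypothesis $E\ge0$ is supplied by Theorem~\ref{t2}, and its hypothesis on shapes always holds for Bisection.

\begin{theorem}\label{t4}
Let $\varepsilon>0$ and $\xi\le L$. Let $E\ge0$ at all iterations, and let all cells have shape at most $\beta$. Put $\rho(x)=\inf\{h>0:\Delta(x)\le\Phi(x,h)\}$. Then the number of subdivisions is at most
\[
 \frac83(\beta\sqrt n)^n\int_D\frac{dx}{\max\{\varepsilon\|a-b\|,\rho(x)\}^n}.
\]
\end{theorem}
{\bf Proof.} This number is the integral over $x\in D$ of $\sum1/\vol Q$, where the sum is taken over the subdivided cells $Q$ containing $x$. For almost every $x$ these cells are nested, and each has at most $5/8$ of the volume of the previous one. So the sum is at most $8/3$ times its last term. The last cell has volume at least $(d/(\beta\sqrt n))^n$, where $d$ is its diagonal. Finally, $d>\varepsilon\|a-b\|$ by Step 3, and $d\ge\rho(x)$ by (\ref{sel}). $\Box$

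\medskip
Under (\ref{G}) the exact order can be found for both strategies. Put
\[
 w(x)=\frac{\Delta(x)}{\xi+\sqrt{\Delta(x)}},\qquad
 I(\varepsilon,\xi)=\int_D\frac{dx}{(\varepsilon+w(x))^n},
\]
with $w=0$ on $X^*$. In the next theorem $c$ denotes constants, changing from line to line, that depend only on $D,G,\Omega,\mu_0,r,C$. The sign $\asymp$ means equality up to positive factors bounded above and below independently of $\varepsilon$ and $\xi$.

\begin{theorem}\label{t5}
Let (\ref{G}) hold, $\mu_0>0$, $0\le\xi\le L$, and $0<\varepsilon\le1/2$. Let $k$ be the number of trials made by the NDAL with either strategy.

(i) If $E\ge0$ at all iterations, then $k\le cI(\varepsilon,\xi)$, and at the stop
\[
 z_l^*-f^*\le z_l^*+R_t\le c(\varepsilon^2+\xi\varepsilon).
\]

(ii) If $r>G\sqrt{2\Omega}/\mu_0$, then (i) applies and $k\asymp I(\varepsilon,\xi)$. Under the same assumptions the traditional method makes $\asymp\int_D(\varepsilon+\Delta)^{-n}dx$ trials.
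\end{theorem}
{\bf Proof.} Let $\psi(h)=h^2+\xi h$. This function is increasing and superadditive, and $\psi(ch)\ge c\psi(h)$ for $c\ge1$. Since $w\le\sqrt\Delta$ and $2w\ge\min\{\sqrt\Delta,\Delta/\xi\}$,
\begin{equation}\label{w}
 \psi(w(x))\le\Delta(x)\le\psi(2w(x)).
\end{equation}

(i) Lemma~\ref{l2} gives
\begin{equation}\label{sm}
 \Delta(x)+E\le c\psi(d_t),\qquad x\in D_t .
\end{equation}
As $z_l^*+R_t\le\Delta(a_t)+E$, the error estimate follows. By (\ref{phi}), the inequality $\Delta(x)\le\Phi(x,h)$ implies $\Delta(x)\le c\psi(h)$. So (\ref{w}) gives $w\le c\rho$, and the bound on $k$ follows from Theorem~\ref{t4} once the shapes are bounded.

Only Partition $2^n$ has to be considered. By (\ref{G}) and (\ref{sm}),
\[
 |\tau-\tfrac12|\le\frac{s_t}{8\mu_0}\le\frac{G}{8\mu_0}\big(\sqrt{\Delta(a_t)}+\sqrt{\Delta(b_t)}\big)\le c\sqrt{d_t}.
\]
A subdivision multiplies the shape by at most $\max\{\frac\tau{1-\tau},\frac{1-\tau}\tau\}\le1+6|\tau-\frac12|$. A cell of generation $q$ has diagonal at most $(5/8)^q\|a-b\|$. Hence no shape exceeds that of $D$ multiplied by the convergent product $\prod_{q\ge0}(1+c(5/8)^{q/2})$.

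(ii) Theorem~\ref{t2} with $\alpha=2$ and $A=G^2$ gives $E\ge0$. Consider the last iteration, at which $E\le c\psi(\varepsilon)\le c\varepsilon$. Since $r^2\mu_0^2>2G^2\Omega$, there are $\nu,\varepsilon_0>0$, independent of $\xi$, such that
\[
 \frac{r^2\mu_0^2}{2(\Omega+E)}\ge(1+\nu)^2G^2\qquad\mbox{for }\varepsilon\le\varepsilon_0 .
\]
For $\varepsilon>\varepsilon_0$ the integral $I$ is bounded and the lower estimate is trivial. Let $\varepsilon\le\varepsilon_0$, and take any cell $D_i$ and any $x\in D_i$. By (\ref{G}), (\ref{geom}), and the triangle inequality in $\mathbb R^2$,
\[
 \Delta(a_i)+\Delta(b_i)\le\big(\sqrt{2\Delta(x)}+Gd_i\big)^2 .
\]
The quadratic estimate in (\ref{key}) now yields $\nu Gd_i\le\sqrt{2\Delta(x)}+\sqrt{2E}$. The linear one then yields $\xi d_i\le c(\Delta(x)+E)$. Using (\ref{w}) we obtain
\[
 \psi(d_i)\le c\big(\Delta(x)+\psi(\varepsilon)\big)\le c\psi(2w(x)+\varepsilon).
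\]
Thus $d_i\le c(\varepsilon+w(x))$ for all $x\in D_i$. Since $\vol D_i\le d_i^n$, each cell contributes at most $c$ to $I$. The number of cells does not exceed $k$, so $I\le ck$.

The traditional method is the NDAL with $\xi$ replaced at iteration $l$ by $\max\{\mu(l),\xi\}\in[\mu_0,L]$. The preceding proofs apply with $L$ in place of $\xi$ wherever $K_i$ is bounded above, and with $\mu_0$ in place of $\xi$ wherever it is bounded below. For both values $\psi(h)\asymp h$ on bounded intervals and $w\asymp\Delta$. $\Box$

\begin{corollary}\label{c3}
Under the assumptions of Theorem~\ref{t5}(ii), let $X^*$ be finite and $\Delta(x)\ge\kappa\,{\rm dist}(x,X^*)^2$ for some $\kappa>0$. Then the numbers of trials of the NDAL and of the traditional method are, respectively,
\[
 \asymp\log(1/\varepsilon)+(\xi/\varepsilon)^{n/2}\qquad\mbox{and}\qquad\asymp\varepsilon^{-n/2}.
\]
\end{corollary}
{\bf Proof.} We have $\Delta\asymp{\rm dist}(\cdot,X^*)^2$, and $D$ contains an orthant of a small ball around each minimizer. Polar coordinates give
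\[
 I(\varepsilon,\xi)\asymp\int_0^1h^{n-1}\Big(\varepsilon+\frac{h^2}{\xi+h}\Big)^{-n}dh .
\]
Replacing $\xi$ by $\min\{\xi,1\}$ changes only the constants. If $\xi\le\varepsilon$, the bracket is $\asymp\varepsilon+h$ and the integral is $\asymp\log(1/\varepsilon)$. If $\varepsilon<\xi\le1$, the range $h>\xi$ contributes $\asymp\log(1/\xi)$. The substitution $h=u\sqrt{\varepsilon\xi}$ shows that the range $h<\xi$ contributes $\asymp(\xi/\varepsilon)^{n/2}$, which also absorbs $\log(\xi/\varepsilon)$. The traditional method corresponds to $\xi=1$. $\Box$

\medskip
Let us turn to arbitrary methods. For $\mu_0>0$ denote by ${\cal F}(M,\bar\Omega,\mu_0)$ the class of functions that have an $M$-Lipschitz gradient and a global minimizer interior to $D$, and satisfy $\Omega\le\bar\Omega$ and $|f(a)-f(b)|\ge\mu_0\|a-b\|$. Call a deterministic method {\it $\delta$-reliable} if on every function of the class it stops at a point with $\Delta\le\delta$. Its trials may return gradients as well as values. The lower bound below is a smooth version of the covering argument used for Lipschitz classes in \cite{HJL,BCG} and, in integral form, in \cite{Zhao}.

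\begin{theorem}\label{t6}
Let $r>\sqrt{M\bar\Omega}/\mu_0$ and $0\le\xi\le\sqrt\delta$. Use Partition $2^n$, or Bisection with $\mu(l)$ stored as the largest slope seen, and stop when $z_l^*+R_t\le\delta$. Then the NDAL is $\delta$-reliable on ${\cal F}(M,\bar\Omega,\mu_0)$.

Let $f\in{\cal F}(M/18,\bar\Omega/2,\mu_0)$ have only interior global minimizers, and put $J(\delta)=\int_D(\Delta+\delta)^{-n/2}dx$. There is $c$, independent of $\delta$ and $\xi$, such that for all small $\delta$ the NDAL makes at most $cJ(\delta)$ trials on $f$, and every method $\delta$-reliable on ${\cal F}(M,\bar\Omega,\mu_0)$ makes at least $J(\delta)/c$ trials on $f$.
\end{theorem}
{\bf Proof.} Reliability and the inequality $E\ge0$ follow from (\ref{mu0}), Corollary~\ref{c1}, and $d_t\to0$. The function $f$ satisfies (\ref{G}). By Theorem~\ref{t5}(i), the new stopping rule is met no later than that of Step 3 with $\varepsilon=c_0\sqrt\delta$, if $c_0>0$ is a small constant. Since $w\ge\sqrt\Delta/2$ where $\Delta\ge\delta$, we have $I(\varepsilon,\xi)\le cJ(\delta)$. This proves the upper bound.

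For the lower bound put $h(y)=3\sqrt{(\Delta(y)+\delta)/M}$. By (\ref{gl}) with $M/18$ in place of $M$, we have $\|\nabla h\|\le1/2$ on a neighborhood $V$ of $X^*$ that is interior to $D$ and independent of $\delta$. Choose $0<\delta_0\le\bar\Omega/5$ so small that, for $\delta\le\delta_0$ and $y\in U=\{\Delta\le\delta_0\}$, the open ball $B_y$ with center $y$ and radius $h(y)$ lies in $V$. The gradient of $(1-\|x\|^2)_+^2$ is $8$-Lipschitz. Hence the gradient of
\[
 f_y(x)=f(x)-\frac{17}{16}(\Delta(y)+\delta)\Big(1-\frac{\|x-y\|^2}{h(y)^2}\Big)_+^2
\]
has Lipschitz constant at most $M/18+17M/18$. The minimum of $f_y$ is less than $f^*-\delta$ and is attained in $B_y$, and the oscillation of $f_y$ is at most $\bar\Omega$. Outside $B_y$ the values and gradients of $f_y$ and $f$ coincide. Thus $f_y\in{\cal F}(M,\bar\Omega,\mu_0)$.

Let a reliable method make $k$ trials on $f$. Each $B_y$, $y\in U$, must contain a trial point or the returned point; otherwise the method would fail on $f_y$. If $x\in B_y$, then $|h(x)-h(y)|\le h(y)/2$, so $2h(x)/3\le h(y)\le2h(x)$. For fixed $x$ the integral of $h(y)^{-n}$ over $\{y\in U:x\in B_y\}$ is therefore at most $3^nv_n$, where $v_n$ is the volume of the unit ball. It follows that
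\[
 3^nv_n(k+1)\ge\int_Uh^{-n}dy\ge\frac{\vol U}{\vol D}\int_Dh^{-n}dy ,
\]
the last step being valid because $h$ is smaller on $U$ than outside it. The right-hand side is a constant multiple of $J(\delta)$, and $k\ge1$ for small $\delta$ since $J(\delta)\to\infty$. $\Box$

\medskip
Corollary~\ref{c3} gives a rigorous form to the closing observation of \cite{KPS} that the acceleration grows as $\varepsilon$ decreases. The gain has order $\varepsilon^{-n/2}/\log(1/\varepsilon)$ while $\varepsilon\ge\xi$, and it levels off at order $\xi^{-n/2}$ as $\varepsilon\to0$. For smooth problems with interior minimizers one should therefore take $\xi\le\varepsilon$. By Corollary~\ref{c1} this does not raise the threshold for $r$.

The constants in these estimates can grow exponentially with $n$. The two-sided estimates rely on (\ref{G}), which excludes kinks at the minimizers and boundary minimizers with a nonzero gradient. For such problems we have proved only the convergence results of Section~\ref{s2} and the upper bound of Theorem~\ref{t4}.

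\end{document}
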